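# A short proof of the limit theorems for regularized tests of linear hypotheses under spiked noise covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the regularized tests of Li, Aue, Paul and Peng (2024) for linear hypotheses in a high-dimensional regression model with spiked noise covariance. We give elementary, self-contained proofs of their main theorem, the asymptotic normality of the test matrix under the null hypothesis, and of the accompanying representation and local power theorems. The null limit follows from one algebraic identity and the classical central limit theorem. The other two results require the angles between sample and population eigenvectors up to an error of order $n^{-1/2}$. We compute these by writing an approximate eigenvector for each spike as a geometric series. No limit theorem of random matrix theory is invoked.

**Keywords:** Bidiagonalization, General linear hypothesis, Local power, Spiked covariance.

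## 1 Introduction

Regression models with many responses and a few latent factors arise in finance, genetics and neuroimaging. A basic question in such models is whether the observed predictors have an effect. Li, Aue, Paul and Peng (2024) studied this question for $p$-dimensional responses

$$\mathbf y_i=\mathbf B\mathbf x_i+\mathbf D\mathbf f_i+\sigma\mathbf e_i,\qquad i=1,\dots,N. \tag{1.1}$$

The following structure is in force throughout.

(a) The $m\times N$ design $\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]$ is nonrandom and has rank $m<N$.

(b) The $p\times m$ matrix $\mathbf B$, the $p\times K$ matrix $\mathbf D$ of rank $K$, and $\sigma>0$ are unknown.

(c) The vectors $\mathbf f_i\sim\mathcal N(0,I_K)$ and $\mathbf e_i\sim\mathcal N(0,I_p)$ are all independent.

For a given $m\times q$ matrix $\mathbf C$ of rank $q$, the problem is to test

$$H_0\colon \mathbf{BC}=\mathbf 0\quad\text{against}\quad H_a\colon \mathbf{BC}\ne\mathbf 0. \tag{1.2}$$

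The noise covariance $\Sigma_p=\mathbf{DD}^T+\sigma^2I_p$ has $K$ eigenvalues $\ell_1\ge\dots\ge\ell_K$ above $\sigma^2$, called *spikes*. Their orthonormal eigenvectors form $\mathbf H=[\mathbf h_1,\dots,\mathbf h_K]$. We put $n=N-m$ and let $p$ grow in proportion to $n$.

Li et al. (2024) introduced tests that extend the two-sample procedures of Bai and Saranadasa (1996), Aoshima and Yata (2018) and Wang and Xu (2018). Their analysis starts from a second-order decomposition of the sample eigenvectors, quoted from Paul (2007) and Onatski (2012). That theory rests on the resolvent of the noise matrix, the Marchenko–Pastur law and the fluctuations of random quadratic forms. Later treatments of the eigenvectors, such as Bloemendal et al. (2016) and Bao et al. (2022), reach non-Gaussian data by means of local laws.

Our argument belongs to a different line of work. Following Trotter (1984), Silverstein (1985) reduced a Gaussian matrix to the bidiagonal form of Golub and Kahan (1965) and read off bounds on its singular values. Bloemendal and Virág (2013) used this form for one spike near the detection threshold. For several spikes they passed to block tridiagonal matrices (Bloemendal and Virág, 2016). Abi Younes et al. (2025) combined a related reduction with local laws to detect spikes. The closest precedent is the proof in Holcomb and Virág (2019) of the phase transition for the top eigenvalue of a Gaussian symmetric matrix with a rank-one perturbation. We borrow from it the idea that an outlying eigenvector decays geometrically in the reduced basis.

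The contribution of this paper is a simpler proof of Theorems 3.2–3.4 of Li et al. (2024), based on two observations. First, the estimated eigenvectors contribute only a bounded term to a matrix whose null fluctuations have order $\sqrt p$. The null limit therefore requires no knowledge of where they point. Second, where that knowledge is required, the spikes can be treated one at a time. We bidiagonalize the same noise matrix once for each spike, and independence makes the other spikes negligible. This gives the rate $n^{-1/2}$ directly, without resolvents or block reductions.

Section 2 defines the tests, Section 3 states the results, and Section 4 discusses their scope. Complete proofs follow in the Supplementary material.

## 2 Regularized tests of a general linear hypothesis

Let $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_N]$, and define

$$\mathbf S=\frac1n\mathbf Y\{I_N-\mathbf X^T(\mathbf{XX}^T)^{-1}\mathbf X\}\mathbf Y^T,\qquad Q_N=\mathbf X^T(\mathbf{XX}^T)^{-1}\mathbf C[\mathbf C^T(\mathbf{XX}^T)^{-1}\mathbf C]^{-1/2}.$$

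Let $\tau_1\ge\dots\ge\tau_p$ be the eigenvalues of $\mathbf S$, with orthonormal eigenvectors $\mathbf p_1,\dots,\mathbf p_p$. The nonzero eigenvalues are almost surely simple. Put $\mathbf P=[\mathbf p_1,\dots,\mathbf p_K]$, with signs chosen so that $\mathbf h_j^T\mathbf p_j\ge0$.

Fix weights $\Lambda=(\lambda_0,\dots,\lambda_K)\in[0,\infty)\times\mathbb R^K$ and write $\Lambda_+=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$. Dependence on $\Lambda$ is suppressed from now on. The tests are functions of the $q\times q$ matrix

$$\mathbf M=\frac1pQ_N^T\mathbf Y^T\mathbf\Omega\mathbf YQ_N,\qquad\text{where}\quad \mathbf\Omega=\lambda_0I_p+\mathbf P\Lambda_+\mathbf P^T. \tag{2.1}$$

The regularized likelihood ratio, Lawley–Hotelling and Bartlett–Nanda–Pillai statistics are $\operatorname{Tr}f(\mathbf M)$ with, respectively,

$$f(x)=\log(1+x),\qquad f(x)=x,\qquad f(x)=x/(1+x). \tag{2.2}$$

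## 3 Asymptotic analysis

Section 3.1 gives the one fact about eigenvectors that is needed. Sections 3.2 and 3.3 treat the null hypothesis and local alternatives. Theorems 3.2–3.4 are due to Li et al. (2024) and keep their original numbers. Two conditions are imposed.

**A1** The integers $m,q,K$ are fixed, and $\gamma_n=p/n\to\gamma\in(0,\infty)$ as $n\to\infty$.

**A2** The values $\sigma^2$ and $\ell_1>\dots>\ell_K>\sigma^2(1+\sqrt\gamma)$ are fixed.

The original statements also assume $\sqrt n|\gamma_n-\gamma|\to0$ and two limiting conditions on the design. These will not be needed. We always take $n$ large enough that $\min(n,p)>2K$ and $\ell_K>\sigma^2(1+\sqrt{\gamma_n})$. A matrix is called *standard Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$.

### 3.1 Leading eigenvalues and eigenvectors of $\mathbf S$

Define

$$\psi(x,\gamma)=x+\frac{\gamma x}{x-1},\qquad \zeta(x,\gamma)=\Big[\frac{1-\gamma/(x-1)^2}{1+\gamma/(x-1)}\Big]^{1/2},\qquad \zeta_j=\zeta(\ell_j/\sigma^2,\gamma_n).$$

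Let $L$, $\Psi_1$ and $\Psi_2$ be the $K\times K$ diagonal matrices with entries $\ell_j$, $\zeta_j$ and $(1-\zeta_j^2)^{1/2}$. Each $\zeta_j$ has a limit in $(0,1)$. The next result is known (Paul, 2007). It is proved from first principles in Section S.2.

**Theorem 3.1** *Under **A1**–**A2**,*

$$\tau_j=\sigma^2\psi(\ell_j/\sigma^2,\gamma_n)+O_p(n^{-1/2})\quad(1\le j\le K),\qquad \mathbf H^T\mathbf P=\Psi_1+O_p(n^{-1/2}).$$

### 3.2 Distribution under the null hypothesis

**Theorem 3.2 (Representation)** *Assume **A1**–**A2** and $H_0$. On the probability space of the data there are independent standard Gaussian matrices $\mathbf V_1,\mathbf V_2,\mathbf V_3$, of sizes $K\times q$, $K\times q$ and $(p-2K)\times q$, such that for every fixed $\Lambda$,*

$$\mathbf M=\mathbf M_1+\mathbf M_2+O_p(n^{-3/2}),$$

*where*

$$\begin{aligned}p\mathbf M_1={}&\mathbf V_1^T(\lambda_0I_K+\Lambda_+\Psi_1^2)L\mathbf V_1+\sigma^2\mathbf V_2^T(\lambda_0I_K+\Lambda_+\Psi_2^2)\mathbf V_2\\&+\sigma\mathbf V_1^T\Lambda_+\Psi_1\Psi_2L^{1/2}\mathbf V_2+\sigma\big(\mathbf V_1^T\Lambda_+\Psi_1\Psi_2L^{1/2}\mathbf V_2\big)^T,\\ p\mathbf M_2={}&\lambda_0\sigma^2\mathbf V_3^T\mathbf V_3.\end{aligned}$$

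The centering and scaling constants are

$$\begin{aligned}\Theta_{1p}={}&\frac1p\sum_{j=1}^K\lambda_j\{\zeta_j^2\ell_j+(1-\zeta_j^2)\sigma^2\}+\frac{\lambda_0}p\operatorname{Tr}\Sigma_p,\\ \Theta_{2p}={}&\frac1p\sum_{j=1}^K\Big[\lambda_j^2\{\zeta_j^2\ell_j+(1-\zeta_j^2)\sigma^2\}^2+2\lambda_0\lambda_j\{\zeta_j^2\ell_j^2+(1-\zeta_j^2)\sigma^4\}\Big]+\frac{\lambda_0^2}p\operatorname{Tr}\Sigma_p^2,\end{aligned}$$

together with $\Theta_{1p}^0=(1-2K/p)\lambda_0\sigma^2$ and $\Theta_{2p}^0=(1-2K/p)\lambda_0^2\sigma^4$. Let $\mathbf W$ be a $q\times q$ matrix from the Gaussian orthogonal ensemble. That is, $\mathbf W$ is symmetric, with independent entries $w_{ii}\sim\mathcal N(0,1)$ and $w_{ij}\sim\mathcal N(0,1/2)$, $i<j$.

**Theorem 3.3 (Null limit)** *Assume **A1**–**A2**, $H_0$ and $\lambda_0\ne0$. Then*

$$\frac{\sqrt p\,(\mathbf M-\Theta_{1p}I_q)}{(2\Theta_{2p})^{1/2}}\Longrightarrow\mathbf W. \tag{3.1}$$

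*Moreover,*

$$\mathbf M_1=O_p(1/p)\qquad\text{and}\qquad\frac{\sqrt p\,(\mathbf M_2-\Theta^0_{1p}I_q)}{(2\Theta^0_{2p})^{1/2}}\Longrightarrow\mathbf W. \tag{3.2}$$

### 3.3 Local power

For $\lambda_0\ne0$ and $f$ as in (2.2), the three normalized statistics of Li et al. (2024) can be written as

$$T=\frac{\sqrt p\,\{\operatorname{Tr}f(\mathbf M)-qf(\Theta_{1p})\}}{f'(\Theta_{1p})(2q\Theta_{2p})^{1/2}}.$$

Put $R_n=\mathbf C^T(n^{-1}\mathbf{XX}^T)^{-1}\mathbf C$ and $\Delta=\mathbf{BX}Q_N=\sqrt n\,\mathbf{BC}R_n^{-1/2}$. A sequence of alternatives is *local* if, for finite constants $\pi_0,\dots,\pi_K$,

$$\frac{\|\Delta^T\mathbf h_j\|^2}{\sqrt n}\to\pi_j\quad(1\le j\le K),\qquad \frac{\|(I_p-\mathbf{HH}^T)\Delta\|_F^2}{\sqrt n}\to\pi_0. \tag{3.3}$$

Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the Euclidean or operator norm.

**Theorem 3.4 (Local power)** *Assume **A1**–**A2**, (3.3) and $\lambda_0\ne0$. Let*

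$$\mathcal H=\sum_{j=1}^K\pi_j\lambda_j\zeta_j^2+\lambda_0\sum_{j=0}^K\pi_j,\qquad \mu_n=\frac{\mathcal H}{(2\gamma_nq\Theta_{2p})^{1/2}}.$$

*Then each of the three statistics satisfies $T-\mu_n\Longrightarrow\mathcal N(0,1)$. Consequently, uniformly in $\xi$,*

$$\mathbb P(T>\xi)-\Phi(-\xi+\mu_n)\longrightarrow0.$$

Taking $\mathbf{BC}=\mathbf 0$ gives the asymptotic normality of the three statistics under $H_0$, which is Corollary 3.2 of Li et al. (2024).

**Remark 3.1** *In Li et al. (2024), the condition $\lambda_0\ne0$ enters the power theorem through the definition of $T$. It cannot be dropped. For $K=q=1$, $\Lambda=(0,1)$, $f(x)=x$ and $\Delta\to0$, Theorem 3.2 leads to the non-normal limit $T\Longrightarrow(\chi_1^2-1)/\sqrt2$.*

## 4 Discussion

The proofs show how much each theorem depends on the sample eigenvectors. Theorem 3.3 uses only that they are unit vectors independent of $\mathbf YQ_N$. Theorem 3.2 uses in addition the $K\times K$ matrix $\mathbf H^T\mathbf P$. Theorem 3.4 needs one further second moment, which follows from symmetry. Our comparison with Li et al. (2024) refers to the route laid out in their main text; their supplement was not available to us.

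The short proof of Theorem 3.3 also explains why the null limit is insensitive to **A2**. By (S.2) and (S.4) below, under $H_0$,

$$\mathbb E\|p\mathbf M-\lambda_0\sigma^2\mathbf Z^T\mathbf Z\|\le q\ell_1\Big(K\lambda_0+\sum_{j=1}^K|\lambda_j|\Big),$$

where $\mathbf Z$ is $p\times q$ standard Gaussian. For fixed $K$, $q$, $\sigma$ and $\Lambda$ with $\lambda_0\neq0$, it follows that $\sqrt{p/2}\,\{\mathbf M/(\lambda_0\sigma^2)-I_q\}\Longrightarrow\mathbf W$ whenever $\ell_1=o(\sqrt p)$. The spikes may be tied or lie below the detection threshold.

Like the original theorems, our argument assumes Gaussian data. It does not give the limiting fluctuations of the eigenvectors, which the three theorems do not require. The moment expansions, parameter estimation and minimax choice of $\Lambda$ in Li et al. (2024) are not revisited.

## Supplementary material

### S.1 Canonical form and proof of Theorem 3.3

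We begin with the classical canonical form of the linear model (Anderson, 1958). The columns of $Q_N$ are orthonormal and lie in the row space of $\mathbf X$. Let the $n$ columns of $Q_0$ be an orthonormal basis of the null space of $\mathbf X$, so that $n\mathbf S=\mathbf YQ_0Q_0^T\mathbf Y^T$. Since $[Q_N,Q_0]$ has orthonormal columns, $(\mathbf Y-\mathbf{BX})[Q_N,Q_0]$ has i.i.d. $\mathcal N(0,\Sigma_p)$ columns. Hence

$$\mathbf YQ_N=\Delta+\mathbf U,\qquad \mathbf U=\Sigma_p^{1/2}\mathbf Z,\qquad \mathbf S=n^{-1}\Sigma_p^{1/2}\mathbf Z_0\mathbf Z_0^T\Sigma_p^{1/2}, \tag{S.1}$$

where $\mathbf Z$ ($p\times q$) and $\mathbf Z_0$ ($p\times n$) are independent and standard Gaussian. In particular, if a matrix $\mathbf F$ with $p$ rows is a function of $\mathbf S$, then

$$\mathbb E\big(\|\mathbf F^T\mathbf U\|_F^2\mid\mathbf S\big)=q\operatorname{Tr}(\mathbf F^T\Sigma_p\mathbf F)\le q\ell_1\|\mathbf F\|_F^2. \tag{S.2}$$

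If $\mathbf V$ is $\nu\times q$ standard Gaussian, then $\mathbf V^T\mathbf V$ is the sum of the outer products of its $\nu$ i.i.d. rows. The entries of one such product on and above the diagonal are uncorrelated, with variance $2$ on the diagonal and $1$ above it. The central limit theorem gives

$$(\mathbf V^T\mathbf V-\nu I_q)/\sqrt{2\nu}\Longrightarrow\mathbf W\qquad(\nu\to\infty). \tag{S.3}$$

**Proof of Theorem 3.3.** Under $H_0$ we have $\Delta=0$, so (2.1) and $\Sigma_p=\sigma^2I_p+\mathbf{DD}^T$ give

$$p\mathbf M=\lambda_0\sigma^2\mathbf Z^T\mathbf Z+\lambda_0(\mathbf D^T\mathbf Z)^T(\mathbf D^T\mathbf Z)+(\mathbf P^T\mathbf U)^T\Lambda_+(\mathbf P^T\mathbf U). \tag{S.4}$$

The last two terms are $O_p(1)$, because $\mathbb E\|\mathbf D^T\mathbf Z\|_F^2$ and $\mathbb E\|\mathbf P^T\mathbf U\|_F^2$ are both at most $qK\ell_1$. Since $0\le\zeta_j\le1$, we also have $p\Theta_{1p}=p\lambda_0\sigma^2+O(1)$ and $p\Theta_{2p}=p\lambda_0^2\sigma^4+O(1)$. The left side of (3.1) is therefore

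$$(\mathbf Z^T\mathbf Z-pI_q)/\sqrt{2p}+O_p(p^{-1/2}),$$

and (S.3) proves (3.1).

The claims in (3.2) use only the formulas defining $\mathbf M_1$ and $\mathbf M_2$. The entries of $p\mathbf M_1$ are quadratic forms with bounded coefficients in $2Kq$ standard normal variables, so they are $O_p(1)$. The normalized $\mathbf M_2$ is exactly the left side of (S.3) with $\mathbf V=\mathbf V_3$ and $\nu=p-2K$. $\square$

### S.2 Proof of Theorem 3.1

From here on, $x\approx y$ means precisely that $\|x-y\|=O_p(n^{-1/2})$. Put $d=p-K$, $t=\min(d,n)$ and $c=\sqrt{\gamma_n}$. The following lemma is the classical bidiagonal model (Silverstein, 1985). We include its proof.

**Lemma S.1** *Let $\mathbf G$ be $d\times n$ with i.i.d. $\mathcal N(0,1/n)$ entries, and let $\mathbf v_1\in\mathbb R^n$ be a unit vector independent of $\mathbf G$. There are orthonormal systems $\mathbf u_1,\dots,\mathbf u_t$ and $\mathbf v_1,\dots,\mathbf v_{t+1}$ and numbers $a_k,b_k\ge0$, all functions of $(\mathbf G,\mathbf v_1)$, such that*

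$$\mathbf G=\sum_{k=1}^t\mathbf u_k(a_k\mathbf v_k+b_k\mathbf v_{k+1})^T,\qquad na_k^2\sim\chi^2_{d-k+1},\quad nb_k^2\sim\chi^2_{n-k}. \tag{S.5}$$

*When $t=n$, the convention is that $b_n=0$ and $\mathbf v_{n+1}=\mathbf 0$. Moreover, under **A1**,*

$$\mathbb E|a_k-c|+\mathbb E|b_k-1|\le\frac{(K+4)k}{\sqrt n},\qquad \|\mathbf G\|\le1+\sqrt\gamma+o_p(1). \tag{S.6}$$

**Proof.** Condition on $\mathbf v_1$, and write $\mathbf{Gv}_1=a_1\mathbf u_1$ with $a_1=\|\mathbf{Gv}_1\|$. The matrix $\mathbf G'=\mathbf G(I-\mathbf v_1\mathbf v_1^T)$ is independent of $\mathbf{Gv}_1$. Given also $\mathbf u_1$, its two components $\mathbf u_1^T\mathbf G'$ and $\mathbf G''=(I-\mathbf u_1\mathbf u_1^T)\mathbf G'$ are thus independent. In orthonormal bases of $\mathbf u_1^\perp$ and $\mathbf v_1^\perp$, they have i.i.d. $\mathcal N(0,1/n)$ entries and sizes $1\times(n-1)$ and $(d-1)\times(n-1)$. Writing $\mathbf u_1^T\mathbf G'=b_1\mathbf v_2^T$ with $b_1=\|\mathbf u_1^T\mathbf G'\|$, we get

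$$\mathbf G=\mathbf u_1(a_1\mathbf v_1+b_1\mathbf v_2)^T+\mathbf G'',\qquad na_1^2\sim\chi_d^2,\quad nb_1^2\sim\chi^2_{n-1}.$$

Repeat with $(\mathbf G'',\mathbf v_2)$. Each step lowers both dimensions by one, so nothing remains after $t$ steps. This proves (S.5).

For integers $0\le\nu\le s$ with $s\ge1$,

$$\mathbb E|\chi_\nu-\sqrt s|\le\mathbb E|\chi_\nu^2-s|/\sqrt s\le\sqrt2+s-\nu .$$

Taking $s=p$ for $a_k$ and $s=n$ for $b_k$ gives the first bound in (S.6).

For the second, (S.5) gives $\|\mathbf G\|\le\max_ka_k+\max_kb_k$. Since $\mathbb E(\chi_\nu^2-\nu)^4=12\nu(\nu+4)$, each of the $2t$ events $\{a_k^2>\gamma_n+\epsilon\}$ and $\{b_k^2>1+\epsilon\}$ has probability $O(n^{-2})$, uniformly in $k$, for fixed $\epsilon>0$. A union bound finishes the proof. $\square$

**Proof of Theorem 3.1.** After rescaling and rotating, we may assume that $\sigma=1$ and that $\mathbf h_1,\dots,\mathbf h_K$ are the first $K$ coordinate vectors. By (S.1), $\mathbf S=\mathbf{AA}^T$, where the first $K$ rows of $\mathbf A$ are $\sqrt{\ell_i}\,\mathbf g_i^T$ and the remaining rows form a $d\times n$ matrix $\mathbf G$. All entries of $\mathbf g_1,\dots,\mathbf g_K$ and $\mathbf G$ are i.i.d. $\mathcal N(0,1/n)$.

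*Step 1: An approximate eigenvector.* Fix $j\le K$ and set $r=c/(\ell_j-1)$ and $\rho_j=\psi(\ell_j,\gamma_n)$. By **A2**, $r$ has a limit in $(0,1)$. The definitions give

$$c+r=\ell_jr,\qquad \rho_j=\ell_j(1+cr),\qquad \zeta_j^2=\frac{1-r^2}{1+cr}.$$

Apply Lemma S.1 with $\mathbf v_1=\mathbf g_j/\|\mathbf g_j\|$, and define

$$\mathbf u=\sum_{k=1}^tr^{k-1}\mathbf u_k,\qquad \mathbf v=\sum_{k=1}^{t+1}r^{k-1}\mathbf v_k.$$

By (S.5),

$$\begin{aligned}\mathbf{Gv}&=\sum_{k=1}^tr^{k-1}(a_k+rb_k)\mathbf u_k\approx(c+r)\mathbf u=\ell_jr\,\mathbf u,\\ r\,\mathbf G^T\mathbf u&=\sum_{k=1}^tr^k(a_k\mathbf v_k+b_k\mathbf v_{k+1})\approx cr\,\mathbf v+(\mathbf v-\mathbf v_1).\end{aligned}$$

In each line we replaced $(a_k,b_k)$ by $(c,1)$. By (S.6), the resulting error has expected norm at most $(K+4)n^{-1/2}\sum_{k\ge1}kr^{k-1}=O(n^{-1/2})$. In the second line we also added $cr^{t+1}\mathbf v_{t+1}$, which is exponentially small. Since $\|\mathbf G\|=O_p(1)$, the two lines combine to give

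$$\mathbf G^T\mathbf{Gv}\approx\rho_j\mathbf v-\ell_j\mathbf v_1.$$

The $j$th spike cancels the last term: $\mathbf g_j^T\mathbf v=\|\mathbf g_j\|\approx1$, and so $\ell_j\mathbf g_j\mathbf g_j^T\mathbf v\approx\ell_j\mathbf v_1$. For $i\ne j$, the vector $\mathbf g_i$ is independent of $\mathbf v$, which is a function of $(\mathbf g_j,\mathbf G)$. Thus $\mathbb E(\mathbf g_i^T\mathbf v)^2=\mathbb E\|\mathbf v\|^2/n=O(1/n)$, and $\mathbf g_i^T\mathbf v\approx0$. Therefore

$$\mathbf A^T\mathbf{Av}=\mathbf G^T\mathbf{Gv}+\sum_{i=1}^K\ell_i\mathbf g_i\mathbf g_i^T\mathbf v\approx\rho_j\mathbf v .$$

Taking the inner product with $\mathbf v$ gives $\|\mathbf{Av}\|^2\approx\rho_j/(1-r^2)=\ell_j/\zeta_j^2$. Now $\|\mathbf A\|=O_p(1)$ and $\mathbf h_i^T\mathbf{Av}=\sqrt{\ell_i}\,\mathbf g_i^T\mathbf v$. Hence the unit vector $\mathbf w_j=\mathbf{Av}/\|\mathbf{Av}\|$ satisfies

$$\mathbf{Sw}_j\approx\rho_j\mathbf w_j,\qquad \mathbf h_j^T\mathbf w_j\approx\zeta_j,\qquad \mathbf h_i^T\mathbf w_j\approx0\quad(i\ne j). \tag{S.7}$$

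*Step 2: Identification with $\mathbf p_j$.* This is the usual argument from a small residual and a spectral gap (Davis and Kahan, 1970). By (S.7),

$$\sum_{k=1}^p(\tau_k-\rho_j)^2(\mathbf p_k^T\mathbf w_j)^2=\|\mathbf{Sw}_j-\rho_j\mathbf w_j\|^2=O_p(1/n). \tag{S.8}$$

The weights $(\mathbf p_k^T\mathbf w_j)^2$ sum to one, so $\mathbf S$ has an eigenvalue within $O_p(n^{-1/2})$ of each $\rho_j$. Also, $\mathbf{GG}^T$ is a principal submatrix of $\mathbf S$ of order $p-K$. The min–max principle and (S.6) give

$$\tau_{K+1}\le\|\mathbf G\|^2\le(1+\sqrt\gamma)^2+o_p(1).$$

On $[1+\sqrt\gamma,\infty)$, the function $\psi(\cdot,\gamma)$ increases strictly from $(1+\sqrt\gamma)^2$. So there is $\delta>0$ such that, for large $n$, consecutive terms of $\rho_1>\dots>\rho_K>(1+\sqrt\gamma)^2$ differ by more than $2\delta$. With probability tending to one, each of the $K$ disjoint intervals $(\rho_j-\delta,\rho_j+\delta)$ then contains an eigenvalue, while $\tau_{K+1}$ lies below all of them. On this event the $j$th interval contains $\tau_j$ and no other eigenvalue.

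It follows that $\tau_j\approx\rho_j$, and (S.8) gives

$$1-(\mathbf p_j^T\mathbf w_j)^2=\sum_{k\ne j}(\mathbf p_k^T\mathbf w_j)^2=O_p(1/n).$$

Thus $\mathbf p_j\approx\pm\mathbf w_j$. The sign is positive with probability tending to one, because $\mathbf h_j^T\mathbf p_j\ge0$ and $\zeta_j$ has a positive limit. Now (S.7) gives $\mathbf H^T\mathbf P\approx\Psi_1$. $\square$

### S.3 Proof of Theorem 3.2

Apply the Gram–Schmidt process to the columns of $[\mathbf H,\mathbf P,I_p]$, skipping dependent vectors. The result is an orthogonal matrix $[\mathbf H,\mathbf J_1,\mathbf J_2]$, with blocks of $K$, $K$ and $p-2K$ columns, which is a function of $\mathbf S$. By construction,

$$\mathbf P=\mathbf H(\mathbf H^T\mathbf P)+\mathbf J_1\Gamma,$$

where $\Gamma$ is upper triangular with nonnegative diagonal. From $\mathbf P^T\mathbf P=I_K$ and Theorem 3.1,

$$\Gamma^T\Gamma=I_K-(\mathbf H^T\mathbf P)^T(\mathbf H^T\mathbf P)\approx\Psi_2^2.$$

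The matrix $\Psi_2^2$ has a positive definite limit, and the Cholesky factor is a smooth function of a positive definite matrix. Hence $\Gamma\approx\Psi_2$.

Set $\mathbf V_1=\mathbf H^T\mathbf Z$, $\mathbf V_2=\mathbf J_1^T\mathbf Z$ and $\mathbf V_3=\mathbf J_2^T\mathbf Z$. Since $\mathbf Z$ is independent of $\mathbf S$, these matrices are independent and standard Gaussian given $\mathbf S$, and hence also unconditionally. In the basis $[\mathbf H,\mathbf J_1,\mathbf J_2]$, the blocks of $\mathbf U$ are $L^{1/2}\mathbf V_1$, $\sigma\mathbf V_2$ and $\sigma\mathbf V_3$. As $\mathbf V_1$ and $\mathbf V_2$ are $O_p(1)$,

$$\begin{aligned}\mathbf U^T\mathbf U&=\mathbf V_1^TL\mathbf V_1+\sigma^2\mathbf V_2^T\mathbf V_2+\sigma^2\mathbf V_3^T\mathbf V_3,\\ \mathbf P^T\mathbf U&=\mathbf P^T\mathbf HL^{1/2}\mathbf V_1+\sigma\Gamma^T\mathbf V_2\approx\Psi_1L^{1/2}\mathbf V_1+\sigma\Psi_2\mathbf V_2.\end{aligned}$$

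Substituting into $p\mathbf M=\lambda_0\mathbf U^T\mathbf U+(\mathbf P^T\mathbf U)^T\Lambda_+(\mathbf P^T\mathbf U)$ and expanding gives $p\mathbf M\approx p\mathbf M_1+p\mathbf M_2$. Division by $p$ yields the remainder $O_p(n^{-3/2})$. $\square$

### S.4 Proof of Theorem 3.4

By (3.3), $n^{-1/2}\|\Delta\|_F^2\to\sum_{j=0}^K\pi_j$. Since $\|\mathbf\Omega\|$ is bounded, (S.2) with $\mathbf F=\mathbf\Omega\Delta$ shows that $\Delta^T\mathbf{\Omega U}=O_p(n^{1/4})$. Hence

$$\mathbf M=\mathbf M_0+p^{-1}\Delta^T\mathbf\Omega\Delta+O_p(n^{-3/4}), \tag{S.9}$$

where $\mathbf M_0=p^{-1}\mathbf U^T\mathbf{\Omega U}$ has the null distribution of $\mathbf M$.

To evaluate the middle term, let $\tilde{\mathbf p}_j=(I_p-\mathbf{HH}^T)\mathbf p_j$. The law of $\mathbf S$ is invariant under conjugation by orthogonal matrices that fix $\mathbf h_1,\dots,\mathbf h_K$. So $\mathbb E\,\tilde{\mathbf p}_j\tilde{\mathbf p}_j^T$ is a multiple of $I_p-\mathbf{HH}^T$. Its trace is at most one, and therefore

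$$\mathbb E\|\Delta^T\tilde{\mathbf p}_j\|^2\le\|\Delta\|_F^2/(p-K)=O(n^{-1/2}).$$

Together with Theorem 3.1, this gives

$$\Delta^T\mathbf p_j=\Delta^T\mathbf H(\mathbf H^T\mathbf p_j)+\Delta^T\tilde{\mathbf p}_j=\zeta_j\Delta^T\mathbf h_j+O_p(n^{-1/4}).$$

It follows from (3.3) that

$$\operatorname{Tr}(\Delta^T\mathbf\Omega\Delta)=\lambda_0\|\Delta\|_F^2+\sum_{j=1}^K\lambda_j\|\Delta^T\mathbf p_j\|^2=\sqrt n\,\{\mathcal H+o_p(1)\}. \tag{S.10}$$

By (S.9) and Theorem 3.3, all eigenvalues of $\mathbf M$ lie within $O_p(n^{-1/2})$ of $\Theta_{1p}$, which tends to $\lambda_0\sigma^2>0$. In particular, $T$ is defined with probability tending to one. Expanding $f$ around $\Theta_{1p}$ at each eigenvalue, and then using (S.9) and (S.10), we obtain

$$T=\frac{\sqrt p\operatorname{Tr}(\mathbf M-\Theta_{1p}I_q)}{(2q\Theta_{2p})^{1/2}}+o_p(1)=\frac{\sqrt p\operatorname{Tr}(\mathbf M_0-\Theta_{1p}I_q)}{(2q\Theta_{2p})^{1/2}}+\mu_n+o_p(1).$$

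By Theorem 3.3, the first term on the right converges in law to $q^{-1/2}\operatorname{Tr}\mathbf W\sim\mathcal N(0,1)$. Since $\Phi$ is continuous, the distribution function of $T-\mu_n$ converges to $\Phi$ uniformly. This gives the power formula. $\square$
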